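\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=2pt,topsep=3pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Greedy with Routing Is Optimal:\\ The Sample Complexity of Sparse Action Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent has $M$ actions whose rewards are linear in a $d$-dimensional state. Only $k$ of them have a nonzero parameter, and each of these has norm at least $b$. Majumdar's guarantee for recovering the relevant actions with Block-OMP asks for $d\log M$ observations of each one, which costs $Md\log M$ rounds under uniform sampling.

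We determine the optimal number of rounds. For $d\le M$, $b\le1/2$ and failure probability $\delta$, it has order
\[
\frac{M}{b^2}\left(\log\frac k\delta+\sqrt{\frac{d\log(k/\delta)}{\log M}}\right).
\]
If all actions share a noise distribution, the answer is the smaller of this and $M\log(k/\delta)/b^4$. The lower bound holds for every adaptive learner. A greedy algorithm attains it for standard Gaussian states, and for arbitrary sub-Gaussian states with unknown, well-conditioned covariance once $d$ exceeds a fixed power of $\log(M/\delta)$. At $\delta=M^{-2}$, the cost per action falls from $d\log M$ to $\sqrt d+\log M$.

The logarithm in the denominator comes from routing each state to an action for which it is unusually informative. We also find the optimal rate for learners that choose an action without looking at the current state. Their square-root term is larger by exactly the order $\sqrt{\log M}$.
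\end{abstract}

\section{Introduction}

A language-model agent may be connected to a very large tool library, of which a given deployment needs only a small part. Each trial of a tool uses up one interaction. It is therefore natural to ask how many interactions it takes to find the tools that matter.

Majumdar \cite{maj} models this question by a linear reward with a row-sparse $M\times d$ parameter matrix. The main theorem of that paper states that a block version of Orthogonal Matching Pursuit (Block-OMP) finds the $k$ nonzero rows with probability $1-M^{-2}$ from $T\gtrsim kd\log M$ samples, at fixed signal strength. It assumes that every relevant action has been observed $\gtrsim d\log M$ times. A learner does not know which actions these are, and uniform sampling needs $Md\log M$ rounds to meet the assumption. We count all rounds and find the optimal total.

Two savings are suggested by existing work. First, detecting a regression vector is cheaper than estimating it. With Gaussian design and constant error probability, about $\sqrt d/b^2$ samples suffice, and so do $1/b^4$ if the noise level is known \cite{itv,kv}. The corresponding threshold for selecting groups in a Gaussian matrix model has order $\sqrt{d\log M}+\log M$ \cite{bmnt}. Second, for scalar means, sequential sampling replaces $\log M$ by $\log k$ \cite{mn,castro}. Together, these ideas lead to $Mb^{-2}(L+\sqrt{dL})$ rounds, where $L=\log(k/\delta)$.

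This combination is still not optimal, because it ignores the state when choosing an action. The closest analysis of that freedom that we know is by Kong, Valiant and Brunskill \cite{kvb}, who estimate the value of the best policy to accuracy $\epsilon$ with Gaussian states. They sample uniformly and use $O(\epsilon^{-2}M\sqrt d\log M\log(M/\delta))$ rounds. Their adaptive lower bound has order $\epsilon^{-2}M\sqrt d/\log^{3/2}(dM)$, so it leaves open whether looking at the state helps. For support recovery we show that it does, and we determine the gain up to a constant. The gain is as large as $\sqrt d$ when $M$ is exponential in $d$.

The paper makes the following contributions.
\begin{itemize}
\item We give a greedy algorithm that recovers the support in $O(Mb^{-2}(L+\sqrt{dL/\log M}))$ rounds (Theorem~\ref{thm:main}). When $d\ge\log^{11}(M/\delta)$, it needs no distributional assumption beyond those of \cite{maj}.
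\item We prove a matching lower bound for all adaptive learners, jointly in $M,k,d,b$ and $\delta$ (Theorem~\ref{thm:lower}). We also obtain matching bounds when the noise law is shared by all actions, and for learners that ignore the current state.
\item For a fixed log, we reduce the coverage required of relevant actions from $d\log M$ to $\sqrt{d\log M}+\log M$ (Theorem~\ref{thm:log}). This part uses standard techniques and is included for direct comparison with \cite{maj}.
\end{itemize}

\subsection{Interpretation in Agentic LLM Systems}

The state can be read as an embedding of a request, an action as a tool, and the reward as a measure of task success. After a few trials, each tool has a rough guess about which requests suit it. Our algorithm lets tools bid for requests on the basis of these guesses. In a large library each tool needs only a small share of the requests, so it can be selective, and each of its trials carries more information.

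\section{Problem Formulation}

\subsection{Latent State, Actions and Rewards}

In round $t$ the learner sees a state $z_t\in\R^d$, picks $a_t\in[M]=\{1,\dots,M\}$, and receives
\[
r_t=\ip{W^\star_{a_t}}{z_t}+\varepsilon_{t,a_t}.
\]
The noise law may depend on the action. If it does not, we speak of \emph{common noise}, which is the case considered in \cite{maj}.

\subsection{Sparsity}

\begin{assumption}[Row sparsity and signal strength]\label{as:sparse}
There is a set $S^\star$ of size $k$ such that $\|W_j^\star\|\ge b$ for $j\in S^\star$ and $W_j^\star=0$ otherwise.
\end{assumption}

Actions in $S^\star$ are \emph{relevant} and the others are \emph{null}. Unmarked norms are Euclidean. Throughout,
\[
1\le k\le M/4,\qquad 1\le d\le M,\qquad 0<b\le1/2,\qquad 0<\delta\le1/20 .
\]
The first two conditions correspond to $k\ll M$ and $d\ll M$ in \cite{maj}. The row norms have no upper bound, so stronger signals are covered by taking $b=1/2$.

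\subsection{Data Collection Model and Objective}

A learner may be randomized, and $a_t$ may depend on $z_t$ and on all earlier observations. It is \emph{state-blind} if $a_t$ depends only on earlier observations and its own randomness. After a fixed budget of $T$ rounds it must output $S^\star$ with probability at least $1-\delta$. Our results are expressed through
\[
L=\log\frac k\delta,\qquad \mathcal R(H)=\frac M{b^2}\Big(L+\sqrt{\frac{dL}{H}}\Big).
\]

\section{Greedy Sparse Action Discovery with Routing}

\subsection{Motivation}

Different actions occupy disjoint rows of the design matrix. Block-OMP therefore ranks them by $\|\sum_{t:a_t=j}r_tz_t\|$. We keep greedy ranking, but change the score and the way its data are collected.

Here is the heuristic behind the new score. From $n\ll d/b^2$ observations of a relevant action we obtain a direction whose correlation with $W_j^\star$ is about $b\sqrt{n/d}$. The action needs only one state in $M$, so it can wait for states whose component in this direction is about $\sqrt{\log M}$. Its mean reward on those states is about $b^2\sqrt{n\log M/d}$. Another $n$ observations detect this mean once $nb^2\gtrsim\sqrt{d/\log M}$.

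Choosing which random inputs to label is the idea behind active testing \cite{bbby}. Norm estimation with freely designed inputs is studied in \cite{mxj}. In our problem every state counts against the budget, and all actions compete for the same states. A proof must show that this competition does not hide a relevant action.

\subsection{Two State-Blind Scores}

Let $A$ be a set of $m$ candidate actions. A \emph{batch} for an action consists of $n$ plays at times fixed in advance. It yields the vector $\hat g=n^{-1}\sum_t r_tz_t$.

The \emph{cross score} takes two batches for each action and sets $Y_j=\ip{\hat g_j}{\hat g_j'}$. It is a split-sample form of the statistic in \cite{kv,kvb}. Its reference threshold at level $\ell$ is
\[
\vartheta(n,\ell)=C_1\sqrt{(d+\ell)\ell}\,/n,
\]
with $C_1$ given by Lemma~\ref{lem:cross}.

The \emph{energy score} plays a uniformly random action of $A$ in each of $mn$ rounds and sets $Y_j=n^{-1}\sum_t\one\{a_t=j\}r_t^2$. It corresponds to the variance test in \cite{itv}.

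\subsection{The Routed Score}\label{sec:routed}

Given a level $\ell$, let $p$ be the least even integer with $p\ge\ell+\log m$, and put
\begin{equation}\label{eq:param}
s=c_0\min\Big\{\frac{\log m}{d},\frac1\ell\Big\},\qquad n=\Big\lceil \frac{C_0}{b^2}\sqrt{\frac\ell s}\,\Big\rceil .
\end{equation}
The constants $c_0,C_0$, and the constants $C_2,\alpha$ below, are fixed in the proof. We take $1/\alpha$ to be an integer.

\begin{enumerate}
\item \emph{Pilot.} Take two batches for each $j\in A$. Use them to form a weight $w_j:\R^d\to[0,\infty)$ as described below, and put $\bar w_j=\min\{w_j,m\}$.
\item \emph{Routing.} Run $mn/\alpha$ rounds. In round $t$, each $j\in A$ independently draws a uniform sign $\sigma_{t,j}$ and bids with probability $\alpha\bar w_j(\sigma_{t,j}z_t)/m$. A sole bidder \emph{wins} and is played. In every other case, play any action and discard the reward.
\item \emph{Score.} Compute
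\[
N_j=\frac1n\sum_t\one\{j\text{ wins round }t\},\qquad
X_j=\frac1n\sum_t\one\{j\text{ wins round }t\}\,\sigma_{t,j}r_t .
\]
Set $Y_j=1$ if $N_j<1/2$ or $X_j>C_2\sqrt{\ell/n}$, and $Y_j=0$ otherwise.
\end{enumerate}
An action that wins too rarely is thus treated as relevant. This is safe because null actions will be shown to win their share.

There are two choices of weight. In both, sums and products run over the action's first batch, and a \emph{flagged} action has its weight replaced by zero.

\paragraph{Gaussian weights.} Put $v=\sum_t r_tz_t/(\sum_t r_t^2)^{1/2}$, or let $v$ be the first state if all rewards vanish. The weight is the density of $\N(\sqrt s\,v,(1-s)I_d)$ with respect to $\N(0,I_d)$. The action is flagged if $\|v\|^2>6d$.

\paragraph{Product weights.} The weight is
\[
w(z)=\prod_t\Big(1+\sqrt{s/n}\;r_t\ip{z_t}{z}\Big)_+ .
\]
The action is flagged if $n^{-1}\sum_t r_t^2>2$ or if its cross score exceeds $\vartheta(n,p)$.

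\medskip
The first weight is the classical Mehler kernel. The second is modelled on the linear tilts of stochastic localization \cite{eldan,ce}. It requires no knowledge of the state distribution or its covariance.

\subsection{Greedy Halving}

The outer loop is the familiar one from median elimination \cite{emm} and sequential thresholding \cite{mn}.

\medskip\noindent\textbf{Algorithm: Greedy Halving}
\begin{enumerate}
\item Start with $A_0=[M]$.
\item For $i=0,1,\dots$, put $m_i=|A_i|$ and $\ell_i=L+i+4$, and do the following.
\begin{enumerate}
\item Score the actions of $A_i$ at level $\ell_i$, using fresh rounds.
\item If $m_i\le4k$, output the $k$ actions with the highest scores and stop.
\item Otherwise let $A_{i+1}$ consist of the $\lceil m_i/2\rceil$ actions with the highest scores.
\end{enumerate}
\end{enumerate}
Ties are broken arbitrarily. The score and batch size at each stage are specified in Steps 2 and 3 of the proof of Theorem~\ref{thm:main}.

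\subsection{Computational Considerations}

No linear system is solved. A routing round takes $O(md)$ operations with Gaussian weights and $O(mnd)$ with product weights.

\section{Theoretical Guarantees}

\subsection{Assumptions}

\begin{assumption}[Latent states]\label{as:state}
The $z_t$ are independent and centered, have a common covariance $\Sigma\succeq\kappa I_d$ with $\kappa>0$, and satisfy $\E e^{\ip h{z_t}}\le e^{\|h\|^2/2}$ for all $h$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
The $\varepsilon_{t,a}$ are centered, independent of each other and of the states, and satisfy $\E e^{y\varepsilon_{t,a}}\le e^{y^2/2}$ for all $y$.
\end{assumption}

After rescaling, these are the state and noise assumptions of \cite{maj}, extended to action-dependent noise. They imply $\Sigma\preceq I_d$. The learner knows $k,b,\delta$ and $\kappa$. The letters $c,C$ denote positive constants that depend only on $\kappa$ and may change from line to line.

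\subsection{Auxiliary bounds}

We use two standard inequalities \cite[Theorems 2.10 and 5.6]{blm}.
\begin{itemize}
\item \emph{Bernstein.} Let $Z_t$ be independent, with $\sum_t\E|Z_t|^i\le n\,i!B^i$ for all integers $i\ge2$. For $1\le\ell\le n$, we have $|n^{-1}\sum_t(Z_t-\E Z_t)|\le CB\sqrt{\ell/n}$ with probability at least $1-e^{-\ell}$.
\item \emph{Gaussian concentration.} A $B$-Lipschitz function $F$ of a standard Gaussian vector satisfies $F\ge\E F-B\sqrt{2\ell}$ with probability at least $1-e^{-\ell}$.
\end{itemize}
Suppose that $\E e^{\ip hz}\le e^{\|h\|^2/2}$ for all $h$. Averaging over a Gaussian $h$ gives the first of the following bounds, and the other two follow from it:
\begin{equation}\label{eq:norm}
\E e^{y\|z\|^2}\le(1-2y)^{-d/2}\ \ (0\le y<\tfrac12),\qquad
\PP(\|z\|^2>6d)\le e^{-d},\qquad \E\|z\|^{2i}\le(Cid)^i .
\end{equation}

When one action is under discussion, we write $W$ for its row, $g=\Sigma W$ and $\omega=1+\|W\|$. Note that $\|g\|\ge\kappa\|W\|$ and $\|W\|/\omega\ge\frac12\min\{\|W\|,1\}$.

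\begin{lemma}[One batch]\label{lem:batch}
Let $1\le\ell\le n$ and fix $h\in\R^d$. Each of the following holds with probability at least $1-e^{-\ell}$:
\begin{align}
|\ip h{\hat g-g}|&\le C\omega\|h\|\sqrt{\ell/n},\label{eq:lin}\\
\Big|n^{-1}\sum_t(r_t^2-\E r_t^2)\Big|&\le C\omega^2\sqrt{\ell/n},\label{eq:energy}\\
\|\hat g-g\|&\le C\omega\sqrt{(d+\ell)/n}.\label{eq:vec}
\end{align}
\end{lemma}

\begin{proof}
The first two bounds are Bernstein's inequality for products of sub-Gaussian variables. If $n\ge\ell+2d$, then \eqref{eq:vec} follows from \eqref{eq:lin} at level $\ell+2d$ on a $1/2$-net of the sphere with at most $5^d$ points.

Otherwise let $Z$ be the $n\times d$ matrix of states and $r$ the vector of rewards. For unit vectors $h,h'$, the variable $h'^\top Zh$ is $1$-sub-Gaussian. Nets on both spheres give $\|Z\|_{\rm op}\le C\sqrt{n+d+\ell}$, and Bernstein's inequality gives $\|r\|\le C\omega\sqrt n$, with total failure probability at most $e^{-\ell}$. Since $n<\ell+2d$, both $\|\hat g\|\le\|Z\|_{\rm op}\|r\|/n$ and $\|g\|\le\omega$ are at most $C\omega\sqrt{(d+\ell)/n}$.
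\end{proof}

\begin{lemma}[Cross score]\label{lem:cross}
For a suitable $C_1$ and $1\le\ell\le n$, the cross score $Y$ of an action has the following property with probability at least $1-3e^{-\ell}$. If $W=0$, then $Y\le\vartheta(n,\ell)$. If $n\min\{\|W\|^2,1\}\ge C\sqrt{(d+\ell)\ell}$, then $Y>\vartheta(n,\ell)$.
\end{lemma}

\begin{proof}
Write $Y-\|g\|^2=\ip g{\hat g-g}+\ip{\hat g}{\hat g'-g}$. Apply \eqref{eq:lin} to both terms, conditionally on $\hat g$ for the second, and bound $\|\hat g\|$ by \eqref{eq:vec}. This gives
\[
|Y-\|g\|^2|\le C\omega\|g\|\sqrt{\ell/n}+C\omega^2\sqrt{(d+\ell)\ell}/n\le\tfrac12\|g\|^2+\omega^2\vartheta(n,\ell).
\]
Both assertions follow.
\end{proof}

The next lemma is a vector form of Bonami's inequality, proved by the usual induction \cite[Chapters 9--10]{od}.

\begin{lemma}[Multilinear forms]\label{lem:hyper}
Let $\zeta_1,\dots,\zeta_n\in\R^d$ be independent and centered, with $\E|\ip h{\zeta_t}|^i\le i!(B\|h\|)^i$ for all $h$ and all $i\ge2$. Let $F=\sum_{I\subseteq[n]}\ip{\Theta_I}{\bigotimes_{t\in I}\zeta_t}$ for fixed tensors $\Theta_I$. For even $p\ge2$,
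\[
\|F\|_{L^p}^2\le\sum_{I\subseteq[n]}(2Bp)^{2|I|}\|\Theta_I\|^2 .
\]
\end{lemma}

\begin{proof}
Let $Z=\ip h{\zeta_t}$, let $Z'$ be an independent copy, and fix $y\in\R$. By Jensen's inequality and symmetry,
\[
\E(y+Z)^p\le\E(y+Z-Z')^p\le\sum_{i=0}^{p/2}(2Bp\|h\|)^{2i}y^{p-2i}\le\big(y^2+(2Bp)^2\|h\|^2\big)^{p/2}.
\]
Write $F=F_0+\sum_{l=1}^dF_l\,\zeta_{n,l}$, where $F_0,\dots,F_d$ do not involve $\zeta_n$. Integrating first over $\zeta_n$ and using the triangle inequality in $L^{p/2}$ gives
$\|F\|_{L^p}^2\le\|F_0\|_{L^p}^2+(2Bp)^2\sum_{l\ge1}\|F_l\|_{L^p}^2$. Induction on $n$ finishes the proof.
\end{proof}

\subsection{Theorem 1: Exact support recovery at the optimal rate}

\begin{theorem}[Exact recovery by Greedy Halving]\label{thm:main}
Under Assumptions~\ref{as:sparse}, \ref{as:state} and \ref{as:noise}, Greedy Halving with suitable scores returns $S^\star$ with probability at least $1-\delta$ within each of the following budgets.
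\begin{enumerate}[label=(\alph*)]
\item If $z_t\sim\N(0,I_d)$, or if $d\ge\log^{11}(M/\delta)$, then
\[
T\le C\,\mathcal R(\log M)=\frac{CM}{b^2}\left(\log\frac k\delta+\sqrt{\frac{d\log(k/\delta)}{\log M}}\right).
\]
\item In all cases, $T\le C\,\mathcal R(1)$, with state-blind sampling.
\item Under common noise, $T\le CML/b^4$, with state-blind sampling.
\end{enumerate}
\end{theorem}

\subsubsection*{Proof of Theorem~\ref{thm:main}}

Call a score on $A$ \emph{$\ell$-separating} if there is a deterministic $\vartheta$ such that, for each $j\in A$,
\[
\PP\big(\one\{Y_j>\vartheta\}\ne\one\{j\in S^\star\}\big)\le6e^{-\ell}.
\]
The learner need not know $\vartheta$, and scores of different actions may be dependent.

\paragraph{Step 1: Separating scores suffice.}
Condition on the stages before $i$, suppose that $S^\star\subseteq A_i$, and put $\epsilon_i=6e^{-\ell_i}$. All relevant actions exceed the threshold except with probability $k\epsilon_i$. By Markov's inequality, fewer than $m_i/4$ null actions exceed it except with probability $4\epsilon_i$. If $m_i>4k$, these two events imply $S^\star\subseteq A_{i+1}$. At the last stage, all actions lie on the correct side of the threshold except with probability $4k\epsilon_i$. The total failure probability is at most
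\[
\sum_{i\ge0}5k\epsilon_i=\frac{30e^{-4}}{1-e^{-1}}\,\delta<\delta .
\]
For the budgets we use $m_i\le2^{1-i}M$, $i\le\log_2M$ and $\ell_i\le(i+3)L$.

\paragraph{Step 2: Parts (b) and (c).}
By Lemma~\ref{lem:cross}, the cross score is $\ell$-separating for $n=\lceil Cb^{-2}(\ell+\sqrt{d\ell})\rceil$. Summing its cost $2m_in$ over the stages gives (b).

Under common noise, the energy score of action $j$ has mean $v_0+W^\top\Sigma W$. Here $v_0$ is the average noise variance over the stage and does not depend on $j$. By Bernstein's inequality, the score is within $C\omega^2\sqrt{\ell/n}$ of its mean with probability at least $1-e^{-\ell}$. For $n=\lceil C\ell/b^4\rceil$, this error is at most $\kappa b^2/4$ for a null action and at most $\kappa\|W\|^2/4$ for a relevant one. The threshold $v_0+\kappa b^2/2$ separates, and summing over the stages gives (c).

\paragraph{Step 3: Reduction of part (a).}
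Steps 4--7 prove the following statement for a sufficiently large constant $m_*$.

\medskip\noindent\textbf{Claim.} \emph{Let $m\ge m_*$ and $6\le\ell\le d\le m^2$. The routed score is $\ell$-separating with Gaussian weights if $z_t\sim\N(0,I_d)$, and with product weights if $d\ge(p/6)^{11}$.}
\medskip

Use the routed score at stages with $m_i\ge\max\{\sqrt M,m_*\}$ and $\ell_i\le d$, and the cross score elsewhere. The Claim applies, since at routed stages $d\le M\le m_i^2$ and $p\le6\log(M/\delta)$. A routed stage, or a stage with $\ell_i>d$, costs at most $Cm_ib^{-2}(\ell_i+\sqrt{d\ell_i/\log M})$ rounds. Any other stage has
\[
m_i\le\min\{m_*\sqrt M,\,2^{1-i}M\}\le C2^{-i/2}M^{3/4}\le C2^{-i/2}M/\sqrt{\log M}.
\]
So every stage costs at most $C(i+3)2^{-i/2}\mathcal R(\log M)$, and (a) follows.

In proving the Claim we choose, in this order, $\alpha$ small, $c_0$ small, $C_0$ large and $m_*$ large. The constants $c,C$ in Steps 4--7 do not depend on these four. Put $\eta_*=b\sqrt{sn}$. Since $c_0m^{-2}\le s\ell\le1$, the choice \eqref{eq:param} gives
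\begin{equation}\label{eq:eta}
nb^2\ge C_0\ell,\qquad b\eta_*\ge C_0\sqrt{\ell/n},\qquad \eta_*\ge\sqrt{C_0}\,(s\ell)^{1/4}\ge m^{-1/2}.
\end{equation}

\paragraph{Step 4: A good pilot gives the correct score.}
Let $\mu$ be the law of a randomly signed state from a uniformly chosen routing round, and write $\mu(f)=\int f\,d\mu$. This law is symmetric and $1$-sub-Gaussian, with covariance $\Sigma$. Fix $j\in A$ and write $w=w_j$. If $j$ is relevant, put $u=W/\|W\|$ and $x=x(z)=\ip uz$.

Given the pilot, the probability that no other action bids for the state $z$ is
\[
q(z)=\prod_{l\in A\setminus\{j\}}\Big(1-\frac{\alpha}{2m}\big(\bar w_l(z)+\bar w_l(-z)\big)\Big).
\]
The function $q$ is even, takes values in $[0,1]$, and is independent of the pilot data of $j$. Conditionally on the pilot, the routing rounds are independent, and for any $\mu$-integrable $f$,
\begin{equation}\label{eq:win}
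\frac1n\sum_t\E\big[\one\{j\text{ wins round }t\}f(\sigma_{t,j}z_t)\big]=\mu(fq\bar w).
\end{equation}

Call the pilot \emph{good for $j$} if the following conditions hold.
\begin{enumerate}[label=(W\arabic*),leftmargin=3.2em]
\item $\mu(w_l)\le2$ for all $l\in A$, and $\mu(w^2)\le m^{1/9}$.
\item If $j$ is null, then $\mu(qw)\ge3/4$.
\item If $j$ is relevant, then either $\mu(qw)\le1/4$, or there is $\eta\ge c\eta_*$ with
\[
\mu(xqw)\ge c\eta\quad\text{and}\quad\mu(e^{|x|/(1+\eta)}w)\le C.
\]
\end{enumerate}
The first part of (W1) implies
\begin{equation}\label{eq:q}
\mu(1-q)\le2\alpha .
\end{equation}
We show that, given a good pilot, $Y_j$ is wrong with probability at most $2e^{-\ell}$.

By (W1), $\mu(w\one\{w>m\})\le m^{-8/9}$. By \eqref{eq:win}, \eqref{eq:eta} and Bernstein's inequality, $|N_j-\mu(q\bar w)|\le1/8$ except with probability $e^{-\ell}$. Work on this event.

If $j$ is null, then $N_j\ge5/8-m^{-8/9}\ge1/2$. Its rewards are pure noise, so Bernstein's inequality gives $X_j\le C_2\sqrt{\ell/n}$ for an absolute constant $C_2$, except with probability $e^{-\ell}$. Then $Y_j=0$.

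If $j$ is relevant and $\mu(qw)\le1/4$, then $N_j<1/2$ and $Y_j=1$. In the other case of (W3), H\"older's inequality gives
\[
\mu(|x|(w-\bar w))\le\mu(x^4w)^{1/4}\,\mu(w\one\{w>m\})^{3/4}\le C(1+\eta)m^{-2/3}.
\]
Since $\eta\ge cm^{-1/2}$ and $m\ge m_*$, we get $\E X_j=\|W\|\,\mu(xq\bar w)\ge c\|W\|\eta$. By \eqref{eq:win} and the exponential moment in (W3), Bernstein's inequality applies with $B=C(1+\|W\|(1+\eta))$. Except with probability $e^{-\ell}$,
\[
X_j\ge c\|W\|\eta-C\big(1+\|W\|+\|W\|\eta\big)\sqrt{\ell/n}.
\]
By \eqref{eq:eta}, $(1+\|W\|+\|W\|\eta)\sqrt{\ell/n}\le CC_0^{-1/2}\|W\|\eta$. For large $C_0$ we conclude that $X_j>C_2\sqrt{\ell/n}$, so $Y_j=1$.

It remains to show that the pilot is good for $j$ with probability at least $1-4e^{-\ell}$. A flagged relevant action satisfies (W3) automatically. In Steps 5--7 we therefore let $w$ denote the weight before any replacement by zero, and check separately that a null action is rarely flagged. We never condition on the flag of $j$.

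\paragraph{Step 5: Gaussian weights are good.}
Here $\mu=\N(0,I_d)$ and every weight has integral at most $1$. For an unflagged action, a Gaussian integral gives
\[
\mu(w^2)=(1-s^2)^{-d/2}e^{s\|v\|^2/(1+s)}\le e^{7sd}\le m^{7c_0}\le m^{1/9}.
\]
Thus (W1) and \eqref{eq:q} always hold. Condition on the pilot data of the other actions, which fixes $q$. With $G\sim\N(0,I_d)$ we have
\[
\mu(fw)=\mathsf Uf(v):=\E f(\sqrt s\,v+\sqrt{1-s}\,G).
\]
Differentiating the Gaussian density gives $\nabla\mathsf Uf(v)=\sqrt{s/(1-s)}\,\E[Gf(\sqrt s\,v+\sqrt{1-s}\,G)]$. Cauchy--Schwarz in each direction yields
\begin{equation}\label{eq:grad}
\|\nabla\mathsf Uf(v)\|^2\le2s\,\mathsf U(f^2)(v).
\end{equation}

\emph{Null action.} The rewards are independent of the states, so $v\sim\N(0,I_d)$. The action is flagged with probability at most $e^{-d}\le e^{-\ell}$. The function $\mathsf Uq$ is $\sqrt{2s}$-Lipschitz and has mean $\mu(q)$. Except with probability $e^{-\ell}$, therefore, $\mu(qw)\ge1-2\alpha-2\sqrt{s\ell}\ge3/4$. This is (W2).

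\emph{Relevant action.} Condition also on the pairs $(\ip u{z_t},r_t)$ in its first batch. Then $v=\beta u+G_\perp$, where $G_\perp$ is standard Gaussian on $u^\perp$ and $\beta=\sum_t r_t\ip u{z_t}/(\sum_t r_t^2)^{1/2}$ is fixed. By \eqref{eq:lin}, \eqref{eq:energy} and \eqref{eq:eta}, we have $\beta\ge c\sqrt n\|W\|/\omega\ge cb\sqrt n$ except with probability $2e^{-\ell}$. Put $\eta=\sqrt s\,\beta\ge c\eta_*$. Under the measure $w\,d\mu$ the variable $x$ has law $\N(\eta,1-s)$, which gives the exponential moment in (W3).

If $\eta\ge8$, then either $\mu(qw)\le1/4$, or
\[
\mu(xqw)\ge\eta\,\mu(qw)-\mu(|x-\eta|w)\ge\eta/4-1\ge\eta/8 .
\]

Suppose instead that $\eta<8$. Let $\varphi$ be the $\N(0,1-s)$ density and put $\bar q(y)=\E q(yu+G_\perp)$. This function is even, so averaging over $G_\perp$ gives
\begin{align*}
\E\,\mu(xqw)&=\int y\bar q(y)\varphi(y-\eta)\,dy
=e^{-\frac{\eta^2}{2(1-s)}}\int y\sinh\Big(\frac{\eta y}{1-s}\Big)\bar q(y)\varphi(y)\,dy\\
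&\ge c\eta\int y^2\bar q(y)\varphi(y)\,dy\ge c\eta .
\end{align*}
For the last inequality, restrict to $\frac12\le|y|\le2$. This set has standard Gaussian measure above $1/2$, the density $\varphi$ is comparable to the standard one there, and \eqref{eq:q} applies.

By \eqref{eq:grad}, $\mu(xqw)$ is a $12\sqrt s$-Lipschitz function of $G_\perp$, because $\mathsf U(x^2)(\beta u+G_\perp)\le65$. So $\mu(xqw)\ge c\eta-C\sqrt{s\ell}$ except with probability $e^{-\ell}$. By \eqref{eq:eta}, $\sqrt{s\ell}\le\eta_*/\sqrt{C_0}$, and (W3) follows. The total failure probability is at most $3e^{-\ell}$.

\paragraph{Step 6: An expansion of the product weights.}
Now $d\ge(p/6)^{11}$, and $p\ge\log m_*$ is as large as we wish. Hence
\[
s=c_0\frac{\log m}d\le\frac pd,\qquad n\ge\sqrt{d/p}\ge cp^5 .
\]
Put $\Delta=p^3/\sqrt d$. We have $\Delta\le C(p/d)^{1/4}$ and $\ell\log m\ge p$. Together with $d\le m^2$ and \eqref{eq:eta}, this gives
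\begin{equation}\label{eq:Delta}
e^{-p}\le\Delta\le Cp^{-5/2},\qquad \Delta\le Cc_0^{-1/4}C_0^{-1/2}\eta_* .
\end{equation}

Call an action \emph{weak} if $\|W\|\le2/\sqrt\kappa$ and $n\|W\|^2\le C_3\sqrt{dp}$. Null actions are weak. For a suitable $C_3$, an action that is not weak is flagged except with probability $3e^{-p}$. This follows from \eqref{eq:energy} if the first inequality fails, and from Lemma~\ref{lem:cross} otherwise. The same two results show that a null action is flagged with probability at most $4e^{-p}$.

For a weak action put $\eta=\sqrt{sn}\,\|W\|$ and $\tilde x(z)=\ip{\Sigma u}z$, with $\tilde x=0$ if $W=0$. Then $\eta^2\le Cs\sqrt{dp}\le Cp^{-4}$. We prove that for each fixed $f$ with $\mu(f^4)\le1$, with probability at least $1-2e^{-p}$,
\begin{equation}\label{eq:expand}
\big|\mu(fw)-\mu\big(f(1+\eta\tilde x)\big)\big|\le C(\eta^2+\Delta).
\end{equation}

Let $\gamma=\sqrt{s/n}$, $\zeta_t=r_tz_t-g$ and $\psi=1+\eta\tilde x/n$. Without the positive parts, the weight would be
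\[
P(z)=\prod_t\big(\psi(z)+\gamma\ip{\zeta_t}z\big),\qquad \E P(z)=\psi(z)^n .
\]
The binomial expansion gives $|\psi^n-1-\eta\tilde x|\le\eta^2\tilde x^2e^{\eta|\tilde x|}$, which accounts for the term $C\eta^2$ in \eqref{eq:expand}. Two errors remain.

\emph{Fluctuation of $P$.} Expanding the product,
\[
\mu\big(f(P-\psi^n)\big)=\sum_{I\ne\emptyset}\gamma^{|I|}\Big\langle\Theta_{|I|},\bigotimes_{t\in I}\zeta_t\Big\rangle,\qquad
\Theta_i=\int f_i(z)\,z^{\otimes i}\,d\mu,\quad f_i=f\psi^{n-i}.
\]
Since $|f_i|\le|f|e^{\eta|\tilde x|}$, we have $\mu(f_i^2)\le C$. Cauchy--Schwarz and $\Sigma\preceq I_d$ give $\|\Theta_1\|\le C$. For $i\ge2$ and independent $z,z'\sim\mu$, Cauchy--Schwarz and \eqref{eq:norm} give
\[
\|\Theta_i\|^2=\E\big[f_i(z)f_i(z')\ip z{z'}^i\big]\le C\big(\E\ip z{z'}^{2i}\big)^{1/2}\le(Ci\sqrt d)^i .
\]
A weak action has $\omega\le C$, so Lemma~\ref{lem:hyper} applies with $B=C$. Using $\binom ni\gamma^{2i}\le s^i/i!$ and $i^i\le e^ii!$, we obtain
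\[
\big\|\mu\big(f(P-\psi^n)\big)\big\|_{L^p}^2\le Cp^2s+\sum_{i\ge2}\big(Cp^2s\sqrt d\big)^i\le C\Delta^2 .
\]
By Markov's inequality, $|\mu(f(P-\psi^n))|\le C\Delta$ except with probability $e^{-p}$.

\emph{Positive parts.} Draw $z\sim\mu$ independently of the pilot, and let $\mathcal B$ be the event that some factor of $P(z)$ is negative. Then $|w-P|\le|P|\one_{\mathcal B}$. Given $z$ with $\|z\|^2\le6d$, the variable $\gamma r_t\ip{z_t}z$ is sub-exponential with scale at most $C\sqrt{p/n}$. Since $\sqrt{n/p}\ge cn^{2/5}\ge cp^2$,
\[
\PP(\mathcal B)\le e^{-d}+2ne^{-c\sqrt{n/p}}\le e^{-cp^2}.
\]
Independence of the factors gives $\E P(z)^2\le\exp(2\eta\tilde x+Cs\|z\|^2)$ for fixed $z$. So $\E\mu(P^2)\le e^{Cp}$, by Cauchy--Schwarz and \eqref{eq:norm}. H\"older's inequality now yields
\[
\E\,\mu(|f|\,|w-P|)\le\big(\E\mu(P^2)\big)^{1/2}\,\PP(\mathcal B)^{1/4}\le e^{-2p}.
\]
Except with probability $e^{-p}$, this error is at most $e^{-p}\le\Delta$. This proves \eqref{eq:expand}.

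\paragraph{Step 7: Product weights are good.}
Apply \eqref{eq:expand} with $f=1$ to every weak action, and use the flags for the others. After flagged weights are replaced by zero, all weights have integral at most $2$, except with probability $3me^{-p}\le3e^{-\ell}$. Work on this event, so that \eqref{eq:q} holds. If $j$ is not weak, it is relevant and flagged, and the pilot is good for $j$.

Let $j$ be weak. Since $(1+y)_+\le e^y$, we have $w(z)\le e^{\ip\theta z}$ with $\theta=\sqrt{sn}\,\hat g$. By \eqref{eq:vec}, $\|\theta\|\le\eta+C\sqrt{sd}$ except with probability $e^{-p}$. Then $\mu(w^2)\le e^{2\|\theta\|^2}\le Cm^{Cc_0}\le m^{1/9}$, which completes (W1).

Because $q$ is independent of the pilot data of $j$, we may apply \eqref{eq:expand} to constant multiples of $q$, $xq$ and $e^{|x|}$. If $j$ is null, the first choice gives $\mu(qw)\ge1-2\alpha-C\Delta\ge3/4$, which is (W2).

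If $j$ is relevant, then $\eta\ge\eta_*$, and the third choice gives $\mu(e^{|x|}w)\le C$. By symmetry $\mu(xq)=0$. By \eqref{eq:q} and Cauchy--Schwarz,
\[
\mu(x\tilde xq)\ge u^\top\Sigma^2u-C\sqrt\alpha\ge\kappa^2/2 .
\]
The second choice, together with \eqref{eq:Delta} and $\eta\le Cp^{-2}$, now gives
\[
\mu(xqw)\ge\kappa^2\eta/2-C(\eta^2+\Delta)\ge\kappa^2\eta/4 .
\]
This is (W3). The exceptional events specific to $j$, including the flagging of a null action, have total probability at most $7e^{-p}\le e^{-\ell}$. The Claim and the theorem are proved. \hfill$\square$

\subsection{Theorem 2: Recovery from a fixed log}

\begin{theorem}[Reduced coverage]\label{thm:log}
Let Assumptions~\ref{as:sparse}, \ref{as:state} and \ref{as:noise} hold, and let the action sequence be deterministic. Put $\ell=\log(3M/\delta)$ and $n=\lceil Cb^{-2}(\ell+\sqrt{d\ell})\rceil$. Suppose every relevant action is played at least $2n$ times. Compute the cross score of each action played at least $2n$ times, from its first $2n$ observations. With probability at least $1-\delta$, the $k$ highest scores are those of $S^\star$.
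\end{theorem}

\subsubsection*{Proof of Theorem~\ref{thm:log}}
By Lemma~\ref{lem:cross} and a union bound, except with probability $3Me^{-\ell}=\delta$, the scored actions that exceed $\vartheta(n,\ell)$ are exactly the relevant ones. \hfill$\square$

\subsection{Summary of Section~4}

Take $\delta=M^{-2}$ and fix $b$, as in \cite{maj}. If coverage of $S^\star$ is granted, Theorem~\ref{thm:log} replaces $kd\log M$ by $k(\sqrt{d\log M}+\log M)$, however often the null actions are played. If the learner must collect its own data, Theorem~\ref{thm:main}(a) replaces $Md\log M$ by $M(\sqrt d+\log M)$, even with action-dependent noise.

\section{Necessity Results and Lower Bounds}

\subsection{A matching minimax lower bound}

Our proof starts from the comparison of neighboring supports used in adaptive sensing \cite{castro}. The support-recovery bound there concerns the expected number of errors, with sparsity in $\{k-1,k,k+1\}$. A simulation step lets us treat the probability of exact recovery with $k$ known. A second obstacle, pointed out in \cite{kvb}, is that information about an action grows quadratically with its number of plays. That paper handles it by conditioning. We stop a potential that controls the posterior, which loses only a constant.

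\begin{theorem}[Lower bound for adaptive learners]\label{thm:lower}
Let $z_t\sim\N(0,I_d)$ and $\varepsilon_{t,a}\sim\N(0,\sigma_a^2)$. Suppose a learner with budget $T$ returns $S^\star$ with probability at least $1-\delta$ for every $W^\star$ satisfying Assumption~\ref{as:sparse}. Put $H=1$ if the learner is state-blind and $H=\log M$ otherwise. For an absolute constant $c>0$:
\begin{enumerate}[label=(\alph*)]
\item if the guarantee holds for all variances $\sigma_a^2\in[1/2,1]$, then $T\ge c\,\mathcal R(H)$;
\item if it holds when all $\sigma_a^2=1$, then $T\ge c\min\{\mathcal R(H),ML/b^4\}$.
\end{enumerate}
\end{theorem}

\subsubsection*{Proof of Theorem~\ref{thm:lower}}

Put $n=T/M$. We may assume that the learner always outputs $k$ actions.

\paragraph{Step 1: A learner for two sparsity levels.}
Run the learner twice, using $2T$ rounds. In the second run, choose $J$ uniformly from $[M]$ and add $b\ip{e_1}{z_t}$ to each reward of action $J$ before passing it on. Let $U$ be the union of the two outputs, so $|U|\le2k$. The combined procedure is state-blind if the learner is.

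Fix $\sigma^2\in[1/2,1]$, with $\sigma^2=1$ in case (b), and a prior $\pi$ on $\R^d$ with $\pi(\|W\|<b)\le\delta/k$. For $S\subseteq[M]$, give the actions in $S$ independent rows from $\pi$ and noise variance $\sigma^2$. Give the other actions zero rows and noise variance $1$. Let $\PP_S$ be the resulting law of the procedure's random seed and its unmodified observations.

If $|S|=k$, the first run gives $\PP_S(S\subseteq U)\ge1-2\delta$. If $|S|=k-1$, then $J\notin S$ with probability at least $3/4$, so the second run gives $\PP_S(S\subseteq U)\ge\frac34(1-2\delta)$.

Write $\operatorname{avg}$ for the average over pairs $(S,j)$ with $|S|=k-1$ and $j\notin S$. Put $E_{S,j}=\{S\subseteq U,\ j\notin U\}$. At least $M/2$ actions lie outside $U$. Also, for a fixed $k$-set $S'$, the events $E_{S'\setminus\{j\},j}$ with $j\in S'$ are disjoint, and each implies $S'\not\subseteq U$. Hence
\begin{equation}\label{eq:events}
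\operatorname{avg}\PP_S(E_{S,j})\ge\tfrac38(1-2\delta)\ge\tfrac13,\qquad
\operatorname{avg}\PP_{S\cup\{j\}}(E_{S,j})\le\frac{2\delta}k=2e^{-L}.
\end{equation}

\paragraph{Step 2: The information required.}
Let $T_j\le2T$ be stopping times with
\begin{equation}\label{eq:stop}
\operatorname{avg}\PP_S(T_j<2T)\le1/12 .
\end{equation}
Let $D_{S,j}$ be $\KL(\PP_S\,\|\,\PP_{S\cup\{j\}})$ for the history stopped at $T_j$. That history determines the event $E_{S,j}\cap\{T_j=2T\}$. Write $\mathrm{kl}$ for the divergence between Bernoulli laws. Data processing, joint convexity and \eqref{eq:events} give
\begin{equation}\label{eq:need}
\operatorname{avg}D_{S,j}\ge\mathrm{kl}\big(\tfrac14,2e^{-L}\big)\ge cL .
\end{equation}
For the last inequality, note that $2e^{-L}\le1/10$. The ratio $\mathrm{kl}(\frac14,2e^{-L})/L$ is thus positive and continuous on $[\log20,\infty)$, and it tends to $1/4$.

The rows are independent under the prior, and remain so given the history. The two laws in $D_{S,j}$ therefore differ only in the conditional distribution of the reward in rounds with $a_t=j$. By the chain rule, only these rounds contribute.

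\paragraph{Step 3: The dimension-free term.}
Let $\pi$ be the point mass at $be_1$, and take $\sigma^2=1$ and $T_j=2T$. Then
$\sum_{j\notin S}D_{S,j}\le\frac{b^2}2\sum_{t\le2T}\E\ip{e_1}{z_t}^2=b^2T$.
There are at least $3M/4$ choices of $j$, so \eqref{eq:need} gives
\begin{equation}\label{eq:first}
n\ge cL/b^2 .
\end{equation}
This proves the theorem when $d<11L$. From now on assume $d\ge11L$.

\paragraph{Step 4: Controlling the posterior.}
Take $\pi=\N(0,\tau I_d)$ with $\tau=2b^2/d$. The Chernoff bound gives
\[
\pi(\|W\|<b)=\PP(\chi^2_d<d/2)\le(\sqrt e/2)^{d/2}\le e^{-d/11}\le\delta/k .
\]
Take $\sigma^2=1-\tau d$ in case (a) and $\sigma^2=1$ in case (b). Both are at least $1/2$. With sums over the plays of $j$ so far, define
\[
V_j=\sum_t z_tz_t^\top,\qquad K_j=(\tau^{-1}I_d+\sigma^{-2}V_j)^{-1},\qquad \hat w_j=\sigma^{-2}K_j\sum_t r_tz_t .
\]
Under $\PP_{S\cup\{j\}}$, the posterior of row $j$ is $\N(\hat w_j,K_j)$. If $j$ is played next in state $z$, its reward $r$ has conditional law $\N(\nu,y)$, where
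\[
\nu=\ip{\hat w_j}z,\qquad y=\sigma^2+z^\top K_jz .
\]
Under $\PP_S$ this conditional law is $\N(0,1)$.

Consider the nonnegative potential $\Phi_j=\hat w_j^\top K_j^{-1}\hat w_j+2\tau\tr V_j$, which starts at zero. Completing the square shows that such a play changes $\Phi_j$ by
\[
\frac{r^2}{\sigma^2}-\frac{(r-\nu)^2}{y}+2\tau\|z\|^2 .
\]
Under $\PP_S$, the conditional mean of this change is at most $\sigma^{-2}-y^{-1}+2\tau\|z\|^2\le6\tau\|z\|^2$.

Let $T_j$ be the first round after which $\Phi_j>192\tau dn$, or $2T$ if there is none. Summing the conditional means over rounds and over $j\notin S$ gives
\[
192\tau dn\sum_{j\notin S}\PP_S(T_j<2T)\le\sum_{j\notin S}\E_S\Phi_j(T_j)\le12\tau dT .
\]
Dividing by the number of choices of $j$ proves \eqref{eq:stop}.

Put $B_j=\hat w_j\hat w_j^\top+\tau I_d-K_j$. Since $0\preceq\tau I_d-K_j\preceq2\tau^2V_j$, we have $B_j\succeq0$ and $\tr B_j\le\tau\Phi_j$. At the start of every round $t\le T_j$, therefore,
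\[
\tr B_j\le\Gamma:=192\tau^2dn=768\,b^4n/d .
\]

\paragraph{Step 5: The information in one round.}
Since $y\ge1/2$ and $\log y\le y-1$,
\[
\KL\big(\N(0,1)\,\|\,\N(\nu,y)\big)=\frac12\Big(\log y+\frac{1+\nu^2}y-1\Big)\le\nu^2+(y-1)^2 .
\]
Here $\nu^2\le z^\top B_jz$. In case (b), $(y-1)^2\le\tau^2\|z\|^4$, which has mean at most $12b^4$. In case (a), $y-1=\tau(\|z\|^2-d)-z^\top(\tau I_d-K_j)z$, so
\[
(y-1)^2\le2\tau^2(\|z\|^2-d)^2+2(z^\top B_jz)^2 .
\]
The first term has mean $16b^4/d$. Put $\rho=b^4/d$ in case (a) and $\rho=b^4$ in case (b). Let $\Xi_t=\one\{t\le T_{a_t}\}\,z_t^\top B_{a_t}z_t$, with the matrix taken at the start of round $t$. The chain rule gives
\[
\sum_{j\notin S}D_{S,j}\le\sum_{t\le2T}\big(16\rho+\E_S\Xi_t+2\E_S\Xi_t^2\big).
\]

If $B\succeq0$ is fixed and $\tr B\le\Gamma$, diagonalization and Jensen's inequality give $\E e^{z^\top Bz/(4\Gamma)}\le\sqrt2$. The $M$ matrices $\one\{t\le T_j\}B_j$ are determined before $z_t$ is drawn. A union bound yields
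\[
\PP_S(\Xi_t>\xi)\le\sqrt2\,M e^{-\xi/(4\Gamma)}\qquad(\xi>0).
\]
For a state-blind learner, $a_t$ is also determined before $z_t$, so the factor $M$ can be omitted. In both cases $\E_S\Xi_t\le C\Gamma H$ and $\E_S\Xi_t^2\le C(\Gamma H)^2$.

\paragraph{Step 6: Conclusion.}
Combining Step 5 with \eqref{eq:need},
\[
cL\le n\big(\rho+\Gamma H+(\Gamma H)^2\big).
\]
If $\Gamma H\le1$, it follows that $n\rho\ge cL$ or $n\Gamma H\ge cL$. If $\Gamma H>1$, the second inequality holds by \eqref{eq:first}.

The inequality $n\Gamma H\ge cL$ says that $n\ge cb^{-2}\sqrt{dL/H}$. The inequality $n\rho\ge cL$ says that $n\ge cL/b^4$ in case (b), and that $n\ge cdL/b^4\ge cb^{-2}\sqrt{dL/H}$ in case (a). Together with \eqref{eq:first}, this proves both parts. \hfill$\square$

\subsection{Implications}

Theorems~\ref{thm:main} and \ref{thm:lower} determine the minimax budget up to constants.
\begin{center}
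\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
 & Action-dependent noise & Common noise\\
\hline
All learners & $\mathcal R(\log M)$ & $\min\{\mathcal R(\log M),\,ML/b^4\}$\\
State-blind learners & $\mathcal R(1)$ & $\min\{\mathcal R(1),\,ML/b^4\}$\\
\hline
\end{tabular}
\end{center}
Both rows hold for standard Gaussian states throughout our parameter range. Over the whole class of Assumptions~\ref{as:state} and \ref{as:noise}, the second row always holds, and the first holds when $d\ge\log^{11}(M/\delta)$ or $d\le L$.

For example, fix $k$ and $\delta$, and let $M\ge e^d$ and $b^2\le d^{-1/2}$. With Gaussian states and either noise model, the optimal budget has order $M/b^2$, as if the states were one-dimensional. Every state-blind learner needs order $M\sqrt d/b^2$.

The table also corrects Theorem~5.1 of \cite{maj}, which states a lower bound of order $kd\log(M/k)$ for common noise and constant $b$. The argument given there establishes $k\log(M/k)$, and the factor $d$ cannot be restored. For $k=d=\lfloor M^{2/3}\rfloor$, Theorem~\ref{thm:main}(c) uses $O(M\log M)$ rounds, whereas the stated bound has order $M^{4/3}\log M$.

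\section{Implications for Agentic LLM Systems and Broader Discussion}

\subsection{What the theory explains}

Sparsity does not remove the need to try the whole library: every rate above is at least linear in $M$. A sample size logarithmic in $M$ is possible only when the data already concentrate on the relevant tools. What sparsity provides is $\log k$ in place of $\log M$ in the confidence term. Routing provides a separate saving, since a larger library allows better matches between requests and tools. With action-dependent noise this saving is present even at constant signal strength. With common noise it appears for weak signals, where comparing reward variances becomes too expensive.

\subsection{Limitations}

For states other than standard Gaussian ones, with $L\ll d<\log^{11}(M/\delta)$, our upper and lower bounds for unrestricted learners can differ by a factor of up to $\sqrt{\log M}$. We have not optimized the exponent $11$ or the constants. The optimal dependence on $b$ is determined only for $b\le1/2$, and the algorithm takes $k$, $b$ and $\kappa$ as inputs. Routing also requires control of the actions, so it cannot be applied to an existing log.

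\section{Conclusion}

We found the order of the number of rounds needed to identify the relevant actions in a row-sparse linear reward model. Greedy elimination attains it when its scores come from routed states. Learners that ignore the current state lose a factor $\sqrt{\log M}$ in the dimension-dependent term. Whether the same gain is available for every sub-Gaussian state distribution in the remaining polylogarithmic range of dimensions is an open question.

\begin{thebibliography}{99}

\bibitem{maj} A.~Majumdar. Greedy is enough: Sparse action discovery in agentic LLMs. arXiv:2601.08280, 2026.

\bibitem{itv} Y.~I. Ingster, A.~B. Tsybakov, and N.~Verzelen. Detection boundary in sparse regression. \emph{Electronic Journal of Statistics}, 4:1476--1526, 2010.

\bibitem{kv} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. In \emph{NeurIPS}, 2018.

\bibitem{bmnt} C.~Butucea, E.~Mammen, M.~Ndaoud, and A.~B. Tsybakov. Variable selection, monotone likelihood ratio and group sparsity. \emph{Annals of Statistics}, 51(1), 2023. arXiv:2112.15042.

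\bibitem{mn} M.~L. Malloy and R.~D. Nowak. Sequential testing for sparse recovery. \emph{IEEE Transactions on Information Theory}, 60(12), 2014. arXiv:1212.1801.

\bibitem{castro} R.~M. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. \emph{Bernoulli}, 20(4):2217--2246, 2014.

\bibitem{kvb} W.~Kong, G.~Valiant, and E.~Brunskill. Sublinear optimal policy value estimation in contextual bandits. In \emph{AISTATS}, 2020. arXiv:1912.06111.

\bibitem{bbby} M.-F. Balcan, E.~Blais, A.~Blum, and L.~Yang. Active property testing. In \emph{FOCS}, 2012.

\bibitem{mxj} A.~Maiti, Y.~Xu, and K.~Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.

\bibitem{eldan} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geometric and Functional Analysis}, 23:532--569, 2013.

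\bibitem{ce} Y.~Chen and R.~Eldan. Localization schemes: A framework for proving mixing bounds for Markov chains. In \emph{FOCS}, 2022.

\bibitem{emm} E.~Even-Dar, S.~Mannor, and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{Journal of Machine Learning Research}, 7:1079--1105, 2006.

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{od} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\end{thebibliography}
\end{document}
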